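# Even Roots and Even Powers in the Optimal Value of Smooth Convex Programs under Gollan's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right-hand side of a convex program with $C^k$ data and a nonempty compact solution set is perturbed by $\sigma u$, where $u$ satisfies Gollan's condition. Neither analyticity nor a second-order condition is assumed. If there is no Lagrange multiplier, we prove that the optimal value falls either by $c\sigma^{1/N}+o(\sigma^{1/N})$, with $c>0$ and $N<k$ an even integer, or by at least a positive multiple of $\sigma^{1/k}$. In the first case, $c$ is computed from convex polynomial subproblems, by a formula that can fail for $C^N$ data. If multipliers exist, the nonlinear part of the optimal value is either $c\sigma^N+o(\sigma^N)$, with $c>0$ and $N<k$ even, or $O(\sigma^k)$.

**Key Words.** Sensitivity, convex programming, value function, Gollan's condition, higher-order expansions.

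## 1. Introduction

Let $v(\sigma u)$ be the optimal value of a smooth nonlinear program whose right-hand side has been moved by $\sigma u$. Under the directional condition of Gollan (Ref. 1), expansions of $v$ were obtained by Gauvin and Janin (Ref. 2) and by Auslender and Cominetti (Ref. 3) when Lagrange multipliers exist. Bonnans (Ref. 4) showed that, when none exists, the value falls by at least a multiple of $\sigma^{1/2}$. Under a second-order sufficiency condition, he identified the coefficient of $\sigma^{1/2}$ as the value of a quadratically constrained subproblem SP($u$). Extensions are given in Refs. 5 and 6.

Without second-order conditions, one usually turns to error bounds. Wang and Pang (Ref. 7) treated convex quadratic systems, and Borwein, Li, and Yao (Ref. 8) convex polynomial systems. Yi, Li, and Pong (Ref. 9) recently obtained the Hölder exponent $d^{-\min(m,n)}$ for $m$ convex polynomials of degree at most $d$ in $n$ variables. Such results bound the variation of $v$ from one side and give no coefficient. For data that are only smooth and convex, the counterexamples of Bolte and Pauwels (Ref. 10) to other regularity properties might suggest that no general law holds.

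Bonnans' estimate excludes all exponents between $1/2$ and $1$. We ask whether there are further gaps, and what replaces SP($u$) when the exponent is not $1/2$. Without convexity, every rational exponent below $1/2$ occurs. Consider, however, a convex $C^\infty$ program with a nonempty compact solution set, and a direction satisfying Gollan's condition. We prove that

$$v(\sigma u)=v(0)-c\,\sigma^{1/N}+o(\sigma^{1/N})\quad\text{if there is no multiplier,}$$

$$v(\sigma u)=v(0)+\sigma v'+c\,\sigma^{N}+o(\sigma^{N})\quad\text{if there is one,}$$

with $c>0$ and $N$ **even**, apart from two cases of infinite order. In these cases, the nonlinear part tends to zero more slowly, or respectively faster, than every power of $\sigma$. Thus first nonlinear terms such as $\sigma^{1/3}$, $\sigma^3$, or $\sigma^{1/2}\log\sigma$ are impossible.

The law of order $N$ requires only $C^{N+1}$ data. For $N=2$, it follows that Bonnans' formula holds for convex $C^3$ programs without any second-order condition. Another consequence is that additional variables cannot improve the smoothness of a compact, strictly feasible convex description of an $\ell_p$ ball.

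Some ingredients are borrowed. The subspaces of Lemma 2.2(i) and the weighted principal part of a convex function go back to Schulz (Ref. 11), who treated one smooth function of finite type. Our successive detection of tight constraints is a weighted form of facial reduction (Refs. 7, 9, 12). The closest predecessor of Section 4 is due to Kiselman (Ref. 13): the marginal function of a $C^\infty$ convex function of two variables is twice differentiable, although not always $C^2$. The new difficulty here is that solutions may move by more than any power of $\sigma$, in directions that no Taylor polynomial controls.

Section 2 defines the integer $N$. Sections 3 and 4 treat problems without and with multipliers. Section 5 contains a worked example and tests the hypotheses.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^n$ be open and convex, and let $I,J$ be disjoint finite sets of positive integers. Consider

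$$(\mathrm P(u))\qquad \min f(x),\quad\text{s.t. } x\in\Omega,\quad g_I(x)\le u_I,\quad g_J(x)=u_J,$$

with feasible set $F(u)$, solution set $S(u)$, and value $v(u)$. We fix an integer $k\ge2$ and assume that

$$f \text{ and the } g_i,\ i\in I, \text{ are convex and } C^k;\qquad g_J \text{ is affine}; \tag{1}$$

$$S(0)\text{ is nonempty and compact.}\tag{2}$$

For $\bar x\in S(0)$, let $\bar I$ be the set of active inequalities. Gollan's condition, in the primal form of Ref. 4, Lemma 2.1, requires that $g_J'$ be onto and that some $\bar d$ satisfy

$$g_J'\bar d=u_J,\qquad g_i'(\bar x)\bar d<u_i,\quad i\in\bar I. \tag{3}$$

For small $\sigma_0>0$, the point $x_0=\bar x+\sigma_0\bar d$ is then strictly feasible for P($\sigma_0u$). By convexity, (3) holds at any other solution $\bar x'$ with the vector $(x_0-\bar x')/\sigma_0$. The set $\Lambda_1$ of Lagrange multipliers is also the same at all solutions, since the problem is convex.

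Hypotheses (1)–(3) are in force in Sections 2–4. Limits are taken as $\sigma\searrow0$, the letter $M$ denotes various constants, and $A\ominus B$ is the orthogonal complement of $B$ in $A$. We use the fact that a finite convex function which is constant on a subspace is invariant under translation by that subspace.

**Lemma 2.1.** For small $\sigma$, the set $S(\sigma u)$ is nonempty, and it lies in any prescribed neighborhood of $S(0)$.

**Proof.** Let $B\subset\Omega$ be the closed $r$-neighborhood of $S(0)$, with $r$ small. The convex set
$$A_\sigma=\{x\in F(\sigma u);\ f(x)\le f(\bar x+\sigma\bar d)\}$$
contains $\bar x+\sigma\bar d$. If it met the boundary of $B$ for arbitrarily small $\sigma$, a limit point would be a solution of P(0) on that boundary. Hence, for small $\sigma$, it is a compact subset of $B$. □

Let $h$ be convex and $C^k$ near $0$, with $h(0)=0$ and $h'(0)=0$. Then $h\ge0$. Put
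$$E(m)=\{w\in\mathbb R^n;\ h(tw)=o(|t|^m)\text{ as }t\to0\},\qquad 0\le m\le k.$$
In particular, $E(0)=E(1)=\mathbb R^n$.

**Lemma 2.2.** Let $1\le m\le k$.

(i) $E(m)$ is a subspace, equal to $E(m-1)$ if $m$ is odd. On $E(m-1)$, one has $h(w)=O(|w|^m)$.

(ii) If $m<k$, then $\operatorname{dist}(z,E(m))^m\le Mh(z)$ for all $z$ near $0$.

**Proof.** (i) The inequality $0\le 2h(t(w+w'))\le h(2tw)+h(2tw')$ shows that $E(m)$ is a subspace. On $E(m-1)$, the Taylor forms of $h$ of degree less than $m$ vanish, which gives the bound. On this subspace, the form $H$ of degree $m$ is the limit of $t^{-m}h(t\,\cdot)$ as $t\searrow0$. It is therefore convex and nonnegative, and its zero set is $E(m)$. If $m$ is odd, then $H=0$.

(ii) We use induction, the case $m=1$ being trivial. Let $p_j$ be the projection of $z$ on $E(j-1)\ominus E(j)$. For $j<m$, part (i) and the induction hypothesis give
$$h(-p_j)\le M|p_j|^j\le Mh(z).$$
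The average of $z,-p_1,\dots,-p_{m-1}$ has the form $a+b$, with $a=p_m/m$ and $b\in E(m)$. By convexity, $h(a+b)\le Mh(z)$.

Since $H$ is invariant along $E(m)$, we have $H'(a)b=0$. As $h$ is $C^{m+1}$, it follows that $|h'(a)b|\le M|a|^m|b|$. Moreover, $H$ is positive definite on $E(m-1)\ominus E(m)$, so $h(a)\ge\gamma|a|^m$ for some $\gamma>0$. Hence
$$h(a+b)\ge h(a)+h'(a)b\ge(\gamma-M|b|)|a|^m.$$
For small $z$, this gives $|p_m|^m\le Mh(z)$. We conclude from $\operatorname{dist}(z,E(m))\le\sum_{j\le m}|p_j|$ and $|p_j|^m\le|p_j|^j$. □

Whenever we work at a point $\bar x\in S(0)$, we normalize so that $\bar x=0$ and $f(0)=0$. Set $g_0=f$, $u_0=0$, and $K=\bar I\cup\{0\}$. For $i\in K$, write
$$g_i(x)=a_ix+h_i(x),\qquad a_i=g_i'(0),$$
and let $E_i(m)$ be the subspaces attached to $h_i$. Start from the critical cone
$$C_1=\{d;\ g_J'd=0,\ a_id\le0\text{ for } i\in K\}.$$
Once $C_\nu$ is known, let $K_\nu$ be the set of $i\in K$ such that $a_i$ vanishes on $C_\nu$. The **level** $N_i$ is the first $\nu$ for which $i\in K_\nu$. The cones are defined recursively by
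$$C_\nu=C_1\cap\bigcap_{i\in K_{\nu-1}}E_i(\lfloor\nu/N_i\rfloor),\qquad 2\le\nu\le k. \tag{4}$$
We put $N_i=\infty$ if $i\notin K_k$. The **order** of the problem at $\bar x$ is the level $N=N_0$ of the cost. It does not depend on $u$.

The cones are polyhedral and decreasing, and $C_\nu$ depends only on derivatives of order at most $\nu$. Put $L_\nu=\operatorname{span}C_\nu$ and $L_0=\mathbb R^n$. By summing one suitable element of $C_\nu$ for each index outside $K_\nu$, we obtain
$$c_\nu\in C_\nu,\qquad a_ic_\nu<0\quad\text{for all } i\in K\setminus K_\nu.$$

**Lemma 2.3.**

(i) $N=1$ if and only if $\Lambda_1\ne\emptyset$.

(ii) Every finite level is either $1$ or even.

(iii) Let $N_i<\infty$ and $1\le\nu\le k$. For small $\sigma$,
$$h_i(\sigma^{1/\nu}w)\le M|w|^2\sigma^{1/N_i}\quad\text{for $w$ in a bounded subset of }L_{\nu-1}, \tag{5}$$
$$h_i(\sigma^{1/\nu}w)=o(\sigma^{1/N_i})\quad\text{for } w\in L_\nu. \tag{6}$$

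**Proof.** Part (i) is the Farkas lemma.

For (ii), let $\nu\ge3$ be odd. The integers $\lfloor\nu/N_i\rfloor$ and $\lfloor(\nu-1)/N_i\rfloor$ differ only if $N_i$ divides $\nu$, and the first is then odd. Indices of level $\nu-1$ contribute only $E_i(1)=\mathbb R^n$ to (4). By Lemma 2.2(i), $C_\nu=C_{\nu-1}$, so no index has level $\nu$.

For (iii), note that $L_\mu\subset E_i(\lfloor\mu/N_i\rfloor)$ for $0\le\mu\le k$. This follows from (4) if $\mu>N_i$, and is trivial otherwise. Let $m=\max(2,\lceil\nu/N_i\rceil)\le k$. Then $L_{\nu-1}\subset E_i(m-1)$, so
$$h_i(\sigma^{1/\nu}w)\le M|w|^m\sigma^{m/\nu}.$$
This proves (5), and also (6) when $N_i$ does not divide $\nu$. When it does, (6) follows from $L_\nu\subset E_i(\nu/N_i)$. □

## 3. The Case $\Lambda_1=\emptyset$

Throughout this section $\Lambda_1=\emptyset$, so that $N\ge2$. We first determine the size of the variation of the cost.

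**Lemma 3.1.** Let $2\le\mu\le\min(N,k)$ and $R\ge0$. There exist $\varepsilon,\gamma>0$ such that, for small $\sigma$, the point
$$z(\sigma)=\sigma\bar d+\varepsilon\sum_{\nu=2}^{\mu}\sigma^{1/\nu}c_{\nu-1}+R\sigma^{1/\mu}c_\mu$$
belongs to $F(\sigma u)$ and satisfies
$$g_i(z(\sigma))-\sigma u_i\le-\gamma\sigma^{1/\min(N_i,\mu)}+R\sigma^{1/\mu}a_ic_\mu,\qquad i\in K. \tag{7}$$
Consequently, $\limsup\sigma^{-1/\mu}[v(\sigma u)-v(0)]<0$, and this upper limit is $-\infty$ if $\mu<N$.

**Proof.** The equalities hold exactly, and the inactive constraints hold by continuity. The point $z$ is a sum of $\mu+1$ vectors $w_j$, and $h_i(z)\le\max_jh_i((\mu+1)w_j)$. If $N_i<\mu$, then (5) and (6) give
$$h_i(z)\le(M\varepsilon^2+o(1))\sigma^{1/N_i},$$
with $M$ independent of $\varepsilon\le1$. If $N_i\ge\mu$, we use $h_i(z)=O(\sigma^{2/\mu})$.

Now consider the linear part $a_iz-\sigma u_i-R\sigma^{1/\mu}a_ic_\mu$. If $N_i=1$, it equals $\sigma(a_i\bar d-u_i)$, where $a_i\bar d-u_i<0$. Otherwise, put $\nu=\min(N_i,\mu)\ge2$. The linear part is then at most
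$$O(\sigma)+\varepsilon\sigma^{1/\nu}a_ic_{\nu-1},$$
where $a_ic_{\nu-1}<0$. A small $\varepsilon$ therefore gives (7).

For the last assertion, take $i=0$. If $\mu<N$, then $a_0c_\mu<0$, and $R$ is arbitrary. □

**Lemma 3.2.** Let $N<k$. There exist $r,M>0$ such that, if $0<\sigma\le1$, $x\in F(\sigma u)$, $|x|\le r$, and $f(x)\le0$, then
$$\operatorname{dist}(x,C_\nu)\le M\sigma^{1/\nu},\qquad 1\le\nu\le N.$$

**Proof.** By Hoffman's lemma (Ref. 14), the distance to a nonempty polyhedron is at most a constant times the violation of its defining relations. Here $|g_J'x|\le M\sigma$ and $a_ix\le g_i(x)\le M\sigma$ for $i\in K$. This settles $\nu=1$.

Assume the estimate up to $\nu-1$, and let $i\in K_{\nu-1}$. Since $a_i$ vanishes on $C_{N_i}$, we have $|a_ix|\le M\sigma^{1/N_i}$. Hence
$$h_i(x)=g_i(x)-a_ix\le M\sigma^{1/N_i}.$$
With $m=\lfloor\nu/N_i\rfloor<k$, Lemma 2.2(ii) gives
$$\operatorname{dist}(x,E_i(m))\le M\sigma^{1/(mN_i)}\le M\sigma^{1/\nu}.$$
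Hoffman's lemma, applied to (4), completes the induction. □

**Theorem 3.1.** Assume (1)–(3) and $\Lambda_1=\emptyset$. Exactly one of the following holds.

(a) The order is the same even integer $N<k$ at every point of $S(0)$, and there are $\gamma,M>0$ such that, for small $\sigma$,
$$\gamma\sigma^{1/N}\le v(0)-v(\sigma u)\le M\sigma^{1/N}.$$

(b) $\liminf\sigma^{-1/k}[v(0)-v(\sigma u)]>0$. If $k$ is odd, this lower limit is $+\infty$.

**Proof.** If the order is at least $k$ everywhere, Lemma 3.1 with $\mu=k$ gives (b); for odd $k$, the order cannot equal $k$.

Otherwise, let $N<k$ at $\bar x=0$. Lemma 3.1 gives the left inequality in (a). By Lemma 2.1, there is a fixed $\theta\in(0,1]$ such that $|\theta x|\le r$ for all $x\in S(\sigma u)$ and small $\sigma$. By convexity, $\theta x\in F(\theta\sigma u)$ and $f(\theta x)\le0$. Lemma 3.2 then gives $\operatorname{dist}(x,C_N)\le M\sigma^{1/N}$. As $a_0$ vanishes on $C_N$,
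$$f(x)\ge a_0x\ge-M\sigma^{1/N},$$
which is the right inequality.

A larger order at another solution would contradict this inequality, by Lemma 3.1 with $\mu=N$. Exchanging the two solutions excludes a smaller order. □

We turn to the coefficient. At a point $\bar x$ of order $N\le k$, set
$$W_\nu=L_{\nu-1}\ominus L_\nu\quad(1\le\nu<N),\qquad W_N=L_{N-1}.$$
These subspaces form an orthogonal decomposition of $\mathbb R^n$. Denote the components of $d$ by $d^\nu\in W_\nu$, and put
$$\delta_\sigma d=\sum_{\nu=1}^N\sigma^{1/\nu}d^\nu,\qquad n_i=\min(N_i,N).$$
Since $L_1\subset\ker g_J'$, we have $g_J(\delta_\sigma d)=\sigma g_J'd^1$.

**Lemma 3.3.** For $i\in K$, the limit
$$G_i(d)=\lim\sigma^{-1/n_i}g_i(\delta_\sigma d)$$
exists uniformly on bounded sets and is a convex polynomial of degree at most $N$. If $N_i\ge N$, then $G_i(d)=a_id^N$. If $N_i\le N$, then $G_i$ is invariant along $L_N$.

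**Proof.** The case $N_i\ge N$ follows from $\delta_\sigma d=\sigma^{1/N}(d^N+o(1))$.

Let $N_i<N$. Since $a_i$ vanishes on $W_\nu$ for $\nu>N_i$, convexity and (5) give $g_i(\delta_\sigma d)=O(\sigma^{1/N_i})$. Taylor's formula of order $N$ gives
$$g_i(\delta_\sigma d)=\sum_s\sigma^sT_s(d)+o(\sigma),$$
where the sum is finite and each $T_s$ is a polynomial of degree at most $N$. Thus $T_s=0$ for $s<1/N_i$, and $G_i=T_{1/N_i}$. This polynomial is a limit of convex functions, and it vanishes on $L_N$ by (6). □

Only the divisors of $N$ will matter. Put
$$W=\bigoplus_{\nu\mid N}W_\nu.$$
For $d\in W$, the function $t\mapsto G_i(\delta_{t^N}d)=t^{N/n_i}G_i(d)$ is a polynomial in $t>0$. Hence
$$G_i=0\text{ on }W,\quad\text{if $n_i$ does not divide }N. \tag{8}$$

Let $\hat u_i=u_i$ if $N_i=1$, and $\hat u_i=0$ otherwise. Our subproblem, which involves derivatives of order at most $N$, is
$$(\mathrm{SP}_N(u,\bar x))\qquad \min_{d\in W}\ a_0d^N,\quad\text{s.t. } g_J'd^1=u_J,\quad G_i(d)\le\hat u_i,\ \ i\in\bar I.$$

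**Theorem 3.2.** Assume (1)–(3), $\Lambda_1=\emptyset$, and $N<k$.

(i) One has
$$v(\sigma u)=v(0)-c\,\sigma^{1/N}+o(\sigma^{1/N}),\qquad -c=\min_{\bar x\in S(0)}\inf\mathrm{SP}_N(u,\bar x), \tag{9}$$
with $0<c<\infty$.

(ii) Let $\sigma_j\searrow0$, $x_j\in S(\sigma_ju)$, and $x_j\to\bar x$. Then $\bar x$ attains the minimum in (9). The vectors $\delta_{\sigma_j}^{-1}(x_j-\bar x)$ are bounded modulo $L_N$. Every limit point of their projections on $W\ominus L_N$ is the projection of a solution of $\mathrm{SP}_N(u,\bar x)$.

(iii) For every $\bar x\in S(0)$ and every feasible point $d$ of $\mathrm{SP}_N(u,\bar x)$, there is a path
$$x(\sigma)=\bar x+\delta_\sigma(d+o(1))\in F(\sigma u),$$
whose cost is $v(0)+\sigma^{1/N}a_0d^N+o(\sigma^{1/N})$.

**Proof.** (a) We begin with (iii). Take the path of Lemma 3.1 with $\mu=N$ and $R=0$. Since $c_{\nu-1}\in W_\nu\oplus\dots\oplus W_N$, the vectors $\delta_\sigma^{-1}z(\sigma)$ converge to some $\hat z\in\mathbb R^n$. By (7) and Lemma 3.3,
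$$g_J'\hat z^1=u_J,\qquad G_i(\hat z)<\hat u_i,\quad i\in\bar I.$$
For $0<\theta\le1$, the vector $d_\theta=(1-\theta)d+\theta\hat z$ satisfies the same relations. Hence $\delta_\sigma d_\theta\in F(\sigma u)$ for small $\sigma$. Letting $\theta$ tend to zero slowly enough with $\sigma$, we obtain (iii).

(b) Let $x_j\to\bar x=0$ be as in (ii), and write
$$x_j=\delta_{\sigma_j}(e_j+y_j)+w_j,\qquad e_j\in W\ominus L_N,\quad y_j\in W^\perp,\quad w_j\in L_N.$$
By Lemma 3.2, $e_j$ and $y_j$ are bounded. About $w_j$ we know only that it tends to $0$. Extract a subsequence along which $e_j\to e$. We shall show that $y_j$ and $w_j$ can be discarded.

Fix $i\in\bar I$ such that $N_i$ divides $N$, and put $q=N/N_i$. The path
$$\xi(t)=\sum_{\nu\mid N}t^{N/\nu}e^\nu$$
is polynomial in $t$ and equals $\delta_{t^N}e$ for $t>0$. Since $k\ge N+1$, the function $\varphi_b(t)=g_i'(\xi(t))b$ is $C^N$ near $t=0$. For $b\in W_\nu$, convexity and Lemma 3.3 give
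$$\pm t^{N/\nu}\varphi_b(t)\le g_i(\delta_{t^N}(e\pm b))-g_i(\delta_{t^N}e)=t^q\,[G_i(e\pm b)-G_i(e)+o(1)]. \tag{10}$$
We draw three conclusions from (10).

First, $\varphi_b(t)=O(t^{q-N/\nu})$. Hence
$$g_i'(\xi(t))\,\delta_{t^N}b=O(t^q)|b|,\qquad b\in W. \tag{11}$$

Second, if $\nu$ does not divide $N$, then $s=q-N/\nu$ is less than $N$ and is not an integer. By Taylor's formula, a $C^N$ function that is $O(t^s)$ is then $o(t^s)$. Hence
$$g_i'(\xi(t))\,\delta_{t^N}b=o(t^q)|b|,\qquad b\in W^\perp. \tag{12}$$

Third, if $b\in L_N\subset W_N$, then $G_i(e\pm b)=G_i(e)$, so $\varphi_b(t)=o(t^{q-1})$. Its derivatives at $0$ of order less than $q$ therefore vanish. As $q\le N$, we get
$$g_i'(\xi(t))\,b=O(t^q)|b|,\qquad b\in L_N. \tag{13}$$
The estimates (11)–(13) are uniform in $b$, by linearity.

Put $t_j=\sigma_j^{1/N}$. By convexity,
$$\sigma_ju_i\ge g_i(x_j)\ge g_i(\xi(t_j))+g_i'(\xi(t_j))\,[\delta_{\sigma_j}(e_j-e)+\delta_{\sigma_j}y_j+w_j].$$
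By (11)–(13), the right-hand side is $t_j^q[G_i(e)+o(1)]$. Dividing by $t_j^q=\sigma_j^{1/N_i}$, we obtain $G_i(e)\le\hat u_i$.

If $N_i<N$ does not divide $N$, the same inequality holds by (8). Also, $g_J'e^1=u_J$. There remain the constraints with $N_i>N$, which read $a_id^N\le0$. They are satisfied by $d=e+Rc_N$ for large $R$, and adding $Rc_N$ changes neither the cost nor the other constraints. Thus $d$ is feasible for $\mathrm{SP}_N(u,\bar x)$. Finally, $a_0w_j=0$, so
$$v(\sigma_ju)=f(x_j)\ge a_0x_j=\sigma_j^{1/N}[a_0d^N+o(1)]. \tag{14}$$

(c) Let $\ell^-$ and $\ell^+$ be the lower and upper limits of $\sigma^{-1/N}[v(\sigma u)-v(0)]$. Both are finite and negative by Theorem 3.1. By (a),
$$\ell^+\le\inf\mathrm{SP}_N(u,\bar x)\quad\text{for every }\bar x\in S(0).$$
Choose a sequence $\sigma_j$ realizing $\ell^-$. By Lemma 2.1, we may assume that corresponding solutions converge to some $\bar x\in S(0)$. At that point, (14) gives $\ell^-\ge\inf\mathrm{SP}_N(u,\bar x)$. This proves (i).

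For an arbitrary sequence as in (ii), relation (14) now gives
$$-c\ge a_0d^N\ge\inf\mathrm{SP}_N(u,\bar x)\ge-c,$$
which proves (ii). □

In our notation, Bonnans' subproblem SP($u$) minimizes $a_0y$ over $y\in C_1$ and $w\in\mathbb R^n$, subject to $g_J'w=u_J$ and
$$a_iw+\tfrac12g_i''(0)(y,y)\le u_i\quad\text{for all } i\in\bar I\text{ with }a_iy=0. \tag{15}$$
His further restrictions on $y$ are automatic when $a_0y<0$.

**Corollary 3.1.** Assume (1)–(3) with $k=3$, $S(0)=\{\bar x\}$, and $\Lambda_1=\emptyset$. Then
$$\lim\sigma^{-1/2}[v(\sigma u)-v(0)]=\inf\mathrm{SP}(u).$$
If this value is $-\infty$, then also $\sigma^{-1/3}[v(\sigma u)-v(0)]\to-\infty$.

**Proof.** The constraints (15) with $i\notin K_1$ can always be met by adding a multiple of $c_1$ to $w$. The other constraints involve $w$ only modulo $L_1$.

If $N=2$, then $G_i(d)=a_id^1+\frac12g_i''(0)(d^2,d^2)$ for $i\in K_1$, and $G_i(d)=a_id^2$ otherwise. The two subproblems thus attain the same negative costs, and (9) applies.

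If $N>2$, then $y=Rc_2$ and $w=\bar d+R'c_1$ are feasible for every $R>0$, provided $R'$ is large. Hence $\inf\mathrm{SP}(u)=-\infty$, and Theorem 3.1(b) applies. □

**Corollary 3.2.** Assume (1)–(3) with $C^\infty$ data, and $\Lambda_1=\emptyset$. Either (9) holds for an even $N$ that does not depend on $u$, or
$$\sigma^{-\alpha}[v(0)-v(\sigma u)]\to+\infty\quad\text{for every }\alpha>0.$$

**Proof.** Apply Theorems 3.1 and 3.2 for each $k$. □

**Remark 3.1.** Let $S(0)=\{\bar x\}$ and $N<k$. The condition $C_N=\{0\}$ plays the role of a sufficiency condition of order $N$. Under it, Theorem 3.2(ii) shows that $\sigma^{-1/N}(x(\sigma)-\bar x)$ is bounded for $x(\sigma)\in S(\sigma u)$. Its limit points are components $d^N$ of solutions of the subproblem.

## 4. The Case $\Lambda_1\ne\emptyset$

Here the linear program
$$\min a_0d,\quad\text{s.t. } g_J'd=u_J,\quad a_id\le u_i,\ \ i\in\bar I, \tag{16}$$
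is feasible by (3). By duality, it has a solution $\tilde d$, and its value is $v'=\max\{-\lambda^{\mathsf T}u;\ \lambda\in\Lambda_1\}$. Put
$$\psi(\sigma)=v(\sigma u)-v(0)-\sigma v'.$$
We study $\psi$ through its inverse, which is, up to sign, the value of a program without multipliers.

**Theorem 4.1.** Assume (1)–(3) and $\Lambda_1\neq\emptyset$. Exactly one of the following holds.

(a) $\psi(\sigma)=c\,\sigma^N+o(\sigma^N)$, with $c>0$ and $N$ even, $2\le N<k$.

(b) $\psi(\sigma)=O(\sigma^k)$. If $k$ is odd, then $\psi(\sigma)=o(\sigma^k)$.

**Proof.** If $x\in F(\sigma u)$, then $(x-\bar x)/\sigma$ is feasible for (16). Hence $\psi\ge0$, by convexity of $f$. The function $\psi$ is convex, finite for small $\sigma\ge0$, and zero at $0$. If it vanishes at a positive point, it vanishes near $0$, and (b) holds. Otherwise, it is strictly increasing where finite, and it tends to $0$ with $\sigma$.

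In the latter case, consider the following problem in $(x,s)\in\Omega\times\mathbb R$:
$$(\mathrm Q(\tau))\qquad\begin{aligned}&\min\ -s,\\ &\text{s.t. } f(x)-v(0)-sv'\le\tau,\quad -s\le0,\\ &\phantom{\text{s.t. }} g_I(x)-su_I\le0,\quad g_J(x)-su_J=0.\end{aligned}$$
Its data satisfy (1), and the solution set of Q(0) is $S(0)\times\{0\}$. Gollan's condition for the perturbation $\tau$ holds with the vector $\theta(\bar d,1)$, for small $\theta>0$. The direction $(\tilde d,1)$ satisfies the linearized constraints of Q(0) and has cost $-1$, so Q(0) has no Lagrange multiplier.

For small $\sigma$, Lemma 2.1 and the strict monotonicity of $\psi$ show that the value of Q($\psi(\sigma)$) is $-\sigma$. Apply Theorems 3.1 and 3.2 to Q. In the first alternative,
$$\sigma=(\kappa+o(1))\,\psi(\sigma)^{1/N},$$
with $\kappa>0$ and $N<k$ even. This is (a), with $c=\kappa^{-N}$. In the second, $\sigma\psi(\sigma)^{-1/k}$ has a positive lower limit, which is infinite for odd $k$. This is (b). □

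**Remark 4.1.** In case (a), $N$ and $c$ are computed by applying (4) and (9) to Q. The integer $N$ may now depend on $u$. For $C^\infty$ data, either (a) holds for some even $N$, or $\psi(\sigma)=O(\sigma^k)$ for every $k$.

The theorem restricts the sets that smooth convex inequalities can describe. Say that a set has a **$C^k$ lift** if it is an affine image of a compact set $Z=\{z\in\Omega;\ g_I(z)\le0\}$, in any dimension, where the finitely many $g_i$ are convex and $C^k$, and $g_I(z)<0$ for some $z$.

**Corollary 4.1.** Let $k\ge2$, and let $p\in(1,\infty)$ not be an even integer. In dimension at least two, the unit ball of the $\ell_p$ norm has a $C^k$ lift if and only if $k<p$.

**Proof.** If $k<p$, use the single function $\sum|z_i|^p-1$.

Conversely, let the ball be $\pi(Z)$, and consider
$$\min-\pi_2(z),\quad\text{s.t. } g_I(z)\le0,\quad-\pi_1(z)\le-\sigma.$$
Strictly feasible points are dense in $Z$, so one of them satisfies $\pi_1(z)>0$. This gives both (3) and $\Lambda_1\ne\emptyset$. The optimal value is
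$$-(1-\sigma^p)^{1/p}=-1+\sigma^p/p+o(\sigma^p).$$
Both alternatives of Theorem 4.1 imply $\psi(\sigma)=o(\sigma)$. Hence $v'=0$ and $\psi(\sigma)\sim\sigma^p/p$. Since $p$ is not even, (b) must hold. Thus $p\ge k$, and equality is excluded both for odd and for even $k$. □

## 5. Examples

The first example shows the computation on a problem with a flat direction. The other two concern the hypotheses.

**Example 5.1.** We enlarge Example 5.1 of Ref. 4, adding a flat variable in the manner of Ref. 13. On $\Omega=\{x\in\mathbb R^4;\ |x_4|<1/2\}$, minimize $-x_3$ subject to
$$x_1^2+\frac{x_3^{12}}{1+x_4}+e^{-1/|x_4|}-x_2\le u_1,\qquad x_1^2+x_2\le u_2,\qquad x_3^6-x_1\le u_3.$$
The data are convex and $C^\infty$, and $F(0)=\{0\}$. Condition (3) means $u_1+u_2>0$. We find
$$C_1=\{d_1\ge0,\ d_2=0,\ d_3\ge0\},$$
$$C_2=\dots=C_{11}=\{d_1=d_2=0,\ d_3\ge0\},\qquad C_{12}=\{d_1=d_2=d_3=0\}.$$
The constraints have levels $1,1,2$, and $N=12$. The subproblem minimizes $-d_3$ subject to
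$$d_1^2+d_3^{12}-d_2\le u_1,\qquad d_1^2+d_2\le u_2,\qquad d_3^6\le d_1.$$
Therefore,
$$v(\sigma u)=-[\sigma(u_1+u_2)/3]^{1/12}+o(\sigma^{1/12}).$$

For $u_3=0$ and a suitable $x_2$, a feasible point is given by
$$x_4=\frac1{2\log(1/\sigma)},\qquad x_1=x_3^6,\qquad \Big(2+\frac1{1+x_4}\Big)x_3^{12}=\sigma(u_1+u_2)-\sigma^2.$$
With $x_3>0$, its cost lies below the leading term by at least a positive multiple of $\sigma^{1/12}/\log(1/\sigma)$. So the remainder in (9) need not be bounded by a higher power of $\sigma$, even for $C^\infty$ data.

**Example 5.2.** For every even $N$, formula (9) can fail for $C^N$ data. Near the origin of $\mathbb R^2$, put
$$r=|x|,\qquad \rho=(\log(1/r))^{-1/3},\qquad \eta=\rho x_2,\qquad h=(x_1-\eta)^2+\eta^2,\qquad g=h^{N/2},$$
with $\eta(0)=0$. The derivatives of $\rho$ of order $j\ge1$ are $O(\rho^4r^{-j})$. The difference $g-x_1^N$ is a form of degree $N$ in $(x_1,\eta)$ that is divisible by $\eta$. Its derivatives of order $j\le N$ are therefore $O(\rho r^{N-j})$. Hence $g$ is $C^N$, with Taylor polynomial $x_1^N$. In particular, $h$ is $C^2$.

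For $x\ne0$, we have $\nabla\eta=(0,\rho)+O(\rho^4)$ and $\eta''=O(\rho^4/r)$. Thus, for some $\gamma>0$,
$$h''(x)(w,w)=2(w_1-\eta'w)^2+2(\eta'w)^2+O(\rho^4)|w|^2\ge(\gamma\rho^2-M\rho^4)|w|^2.$$
So $h$ and $g$ are convex on a small disk $\Omega$.

The problem of minimizing $-x_1$ subject to $g(x)\le\sigma$ satisfies (1)–(3) with $k=N$. Its order is $N$, and its subproblem has value $-1$. However, $h\ge x_1^2/2$, with equality when $\eta=x_1/2$. For small $x_1$, this equation has a solution $x_2$ in the disk, by the intermediate value theorem. The optimal value is therefore $-\sqrt2\,\sigma^{1/N}$.

**Example 5.3.** (i) Minimizing $-x$ subject to $|x|^\alpha\le\sigma$ gives the value $-\sigma^{1/\alpha}$. Minimizing $|x|^\alpha$ subject to $x\ge\sigma$ gives $\sigma^\alpha$. The data are convex and $C^k$ if $\alpha$ is a positive even integer or a real number larger than $k$. Thus every exponent left open by Theorems 3.1 and 4.1 occurs.

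(ii) Convexity is needed. For integers $1\le a<b$, minimize $-x_1$ subject to
$$(x_1-x_2^a)^2+x_2^{2b}\le\sigma.$$
Conditions (2) and (3) hold, and the value lies between $-\sigma^{a/(2b)}-\sigma^{1/2}$ and $-\sigma^{a/(2b)}$. This produces every rational exponent in $(0,1/2)$. For $a\ge2$, one has $\inf\mathrm{SP}(1)=-1$, so Corollary 3.1 fails as well.

(iii) Gollan's condition is needed. Let $\phi$ be any continuous, convex, decreasing function on $[0,1]$ with $\phi(0)=0$. Write the compact convex set
$$T=\{x;\ 0\le x_1\le1,\ \phi(x_1)\le x_2\le0\}$$
as an intersection of half-planes $b_j^{\mathsf T}x\le\beta_j$, $j\ge1$, with $|b_j|=1$ and $\beta_j$ bounded. Let $\chi$ be convex and $C^\infty$, with zero set $(-\infty,0]$. Then
$$g_1(x)=\sum_j2^{-j}\chi(b_j^{\mathsf T}x-\beta_j)$$
is convex, $C^\infty$, nonnegative, and vanishes exactly on $T$; this construction is that of Ref. 15. Minimize $x_2$ subject to $g_1(x)\le0$ and $x_1\le\sigma$. Hypotheses (1) and (2) hold, while (3) fails, and the optimal value is the arbitrary function $\phi(\sigma)$.
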